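# Approximation Error Analysis of Low-Degree Polynomials under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a function of $d$ variables with a small average gradient is close to a polynomial of low degree when the input is log-concave. This is classical for Gaussian inputs, but the proof needs an explicit orthogonal basis. We show that every strongly log-concave measure has the Gaussian approximation rate, with the same constant and no dependence on $d$. For an arbitrary isotropic log-concave measure, bounded total variation and fixed accuracy, a degree polylogarithmic in $d$ suffices once a small explicit set of outliers is removed, and degree $\Omega(\log d/\log\log d)$ can be necessary. As a result, all concepts of bounded surface area are agnostically learnable to any fixed accuracy, in polynomial time under unknown strongly log-concave inputs and in quasi-polynomial time under unknown isotropic log-concave inputs.

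## 1 Introduction

Polynomial regression is one of the few general methods for learning in high dimensions under arbitrary label noise. If every function in a class is close in $L^1$ to a polynomial of degree $m$, then the class can be learned agnostically in time $d^{O(m)}$ [1]. The analysis of the method therefore comes down to an approximation problem, whose answer depends on the input distribution.

For Gaussian inputs, the degree is controlled by the gradient. The Hermite expansion shows that the squared $L^2$ error at degree $m$ is at most $\mathbb E|\nabla f|^2/(m+1)$. Klivans, O'Donnell and Servedio [2] proved that a set of surface area $S$ is approximated to error $\epsilon$ at degree $O(S^2/\epsilon^4)$, and this was recently improved to $\tilde O(S^2/\epsilon^2)$ [3]. Recent work on proper learning of Lipschitz functions also relies on Hermite expansions [4].

Much less is known for log-concave inputs. The approximation results in [1, 5, 6] concern halfspaces and other functions of a few linear forms, and the degree grows with the number of forms. Bizeul and Klartag [7] studied general Lipschitz functions. They showed that the risk of polynomial estimators is governed by the approximation rate of the input measure, and that these estimators are minimax over a wide range of parameters whenever this rate matches the Gaussian one. Product measures can be treated by tensorization, although the rate is only logarithmic in $m$ for the two-sided exponential law [8]. For a strongly log-concave measure, the spectral comparison of E. Milman [9] gives an approximating space of the right dimension, but this space depends on the unknown measure. As far as we know, it has remained open whether low-degree polynomials suffice for general log-concave measures, or even for general strongly log-concave ones.

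In this work, we answer this question with three results.

1. For every $\alpha$-strongly log-concave measure, the squared $L^2$ error at degree $m$ is at most $\mathbb E|\nabla f|^2/(\alpha(m+1))$, and the constant is optimal. Functions of total variation $S$ have $L^1$ error $\epsilon$ at degree $O((1+S^2/(\alpha\epsilon^2))\log(2/\epsilon))$.
2. For every isotropic log-concave measure and fixed $S,\epsilon$, there is a convex set of probability $1-\epsilon$ on which all functions of total variation $S$ are approximated at degree $(\log d)^{O(1)}$. This set can be computed from moments of bounded order.
3. In the second result, the degree cannot be smaller than order $\log d/\log\log d$.

The proofs use no orthogonal basis. We add Gaussian noise of variance $s$ to the input and follow the norm of a conditional expectation as $s$ grows. Klartag and Putterman [10] showed that its rate of decay is monotone, and Klartag and Lehec [11] used this flow to bound $H^{-1}$ norms. Our first observation is that vanishing moments bound the decay rate as $s\to\infty$. Constants depending on $d$ are harmless in this limit, and a curvature bound carries the information back to small $s$. Our second observation is that this curvature can only be lost through directions that are visible in cumulants of low order, and these directions can be truncated.

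Section 2 collects the notation and the known results that we use. Section 3 develops the error analysis and treats strongly log-concave measures. Section 4 applies it to isotropic log-concave measures and gives the lower bound. The learning guarantees are derived in Section 5, and Section 6 discusses what remains open. All lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Log-concave measures and total variation

All measures are probability measures with a density on $\mathbb R^d$, $d\ge2$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\mathcal P_m$ for the polynomials of degree at most $m$. The letters $C,c$ denote absolute constants.

A measure is *$\alpha$-strongly log-concave* if its density is $e^{-\alpha|x|^2/2}$ times a log-concave function. It is *isotropic* if it has mean zero and covariance $I$. Conditioning on a convex set preserves $\alpha$-strong log-concavity. If $\pi$ is $\alpha$-strongly log-concave with $\alpha>0$, then for all locally Lipschitz $f$, Borel sets $T$ and $a>0$ [12, 13, 14],

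$$\operatorname{Var}_\pi f\le\frac1\alpha\int|\nabla f|^2d\pi,\qquad \int|f-\mathbb E_\pi f|\,d\pi\le\frac2{\sqrt\alpha}\int|\nabla f|\,d\pi, \tag{1}$$

$$\pi(T)\,\pi\{x:\operatorname{dist}(x,T)\ge a\}\le e^{-\alpha a^2/4}. \tag{2}$$

Let $\psi\ge1$ be any number such that every log-concave $\pi$ on $\mathbb R^d$ satisfies

$$\operatorname{Var}_\pi f\le\psi^2\,\|\operatorname{Cov}\pi\|\int|\nabla f|^2d\pi. \tag{3}$$

Klartag [15] proved that $\psi=C\sqrt{\log d}$ is such a number. We keep $\psi$ in our estimates, so that any better bound on the Kannan–Lovász–Simonovits (KLS) constant can be substituted.

**Definition 1 (total variation).** For measurable $f:\mathbb R^d\to[0,1]$, let $\mathrm{TV}_\mu(f)$ be the infimum of $\liminf_j\int|\nabla f_j|\,d\mu$ over all sequences of locally Lipschitz $f_j:\mathbb R^d\to[0,1]$ that converge to $f$ in $L^1(\mu)$.

The total variation is at most the Lipschitz constant. For the indicator of a set, it is the perimeter, or surface area, with respect to $\mu$. If $\nu=\mu(\cdot\mid G)$, then $\mathrm{TV}_\nu(f)\le\mathrm{TV}_\mu(f)/\mu(G)$.

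### 2.2 Conditional expectations under Gaussian noise

Let $\nu$ be $\alpha$-strongly log-concave with $\alpha\ge0$. Let $X\sim\nu$ and $X_s=X+\sqrt sZ$, where $Z$ is an independent standard Gaussian vector. Denote the density of $X_s$ by $\rho_s=e^{-V_s}$. The posterior law of $X$ given $X_s=y$ is

$$\nu_{s,y}(dx)\propto e^{-|y-x|^2/(2s)}\,\nu(dx).$$

It is $(\alpha+1/s)$-strongly log-concave, so its covariance $A_s(y)$ has norm at most $s/(1+\alpha s)$. For a bounded function $g$, put $g_s(y)=\int g\,d\nu_{s,y}$. Differentiation gives $\nabla g_s=s^{-1}\operatorname{Cov}_{\nu_{s,y}}(g,x)$. It also gives the formula for $\nabla^2V_s$ below, and we obtain

$$\nabla^2V_s=\frac Is-\frac{A_s}{s^2}\succeq\frac{\alpha I}{1+\alpha s},\qquad |\nabla g_s(y)|^2\le\frac1s\operatorname{Var}_{\nu_{s,y}}g. \tag{4}$$

Let $L_s=\Delta-\nabla V_s\cdot\nabla$, and let $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$ be the inner product and norm of $L^2(\rho_s)$. We define

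$$N_g=\|g_s\|_s^2,\qquad D_g=\int|\nabla g_s|^2\rho_s,\qquad J_g=\int\nabla^2V_s(\nabla g_s,\nabla g_s)\rho_s,\qquad R_g=\frac{D_g}{N_g}.$$

If $g\ne0$ in $L^2(\nu)$, then $0<N_g(s)\le\int g^2d\nu$, because Gaussian convolution is injective. The next lemma is essentially contained in [10].

**Lemma 1.** *Suppose that $\nu$ has bounded support and that $f,g$ are bounded on it. For $s>0$,*

$$\frac d{ds}\langle f_s,g_s\rangle_s=\langle L_sf_s,g_s\rangle_s,\qquad D_g'=-\|L_sg_s\|_s^2-J_g.$$

*If $g\neq0$, then $R_g=-(\log N_g)'$ and $R_g'\le-J_g/N_g\le0$.*

Polynomials enter through the following lemma. We write $g\perp\mathcal P_m$ if $\int gp\,d\nu=0$ for all $p\in\mathcal P_m$.

**Lemma 2.** *Suppose that $\nu$ has bounded support, $g\neq0$ is bounded, and $g\perp\mathcal P_m$. Then $\limsup_{s\to\infty}sR_g(s)\ge m+1$.*

### 2.3 Stochastic localization

Let $\mu$ be isotropic and log-concave. Its stochastic localization [16, 17] is a random process $(\mu_t)_{t\ge0}$ with $\mu_0=\mu$, driven by a Brownian motion $W$. We use the following facts, for which see [11, 18].

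The measure $\mu_t$ has the law of the random posterior $\mu_{s,X_s}$ with $s=1/t$. Its covariance $\Sigma_t$ satisfies $\|\Sigma_t\|\le1/t$. For $h$ of polynomial growth, $\int h\,d\mu_t$ is a martingale with

$$d\int h\,d\mu_t=\operatorname{Cov}_{\mu_t}(h,x)\cdot dW_t, \tag{5}$$

and $\int_0^\infty\Sigma_t\,dW_t$ has law $\mu$. Let $\tau=\inf\{t:\|\Sigma_t\|\ge2\}$. There is an absolute constant $0<c_0\le1/16$ such that

$$P(\tau\le t)\le e^{-c_0/t}\qquad\text{for }0<t\le c_0/\log^2d. \tag{6}$$

We also need the Brownian form of the matrix Freedman inequality [19]. Let $F=\sum_i\int H_i\,dW^i$ be an $n_1\times n_2$ matrix. Suppose that $\|\sum_iH_iH_i^T\|$ and $\|\sum_iH_i^TH_i\|$ are bounded by a deterministic function of time with integral $v$. Then

$$P(\|F\|\ge a)\le(n_1+n_2)\,e^{-a^2/(2v)}. \tag{7}$$

This follows by applying Itô's formula to $\operatorname{tr}e^{\beta\tilde F}$, where $\tilde F$ is the symmetric dilation of $F$, since the second derivative of $\operatorname{tr}e^M$ in the direction $H$ is at most $\operatorname{tr}(e^MH^2)$.

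## 3 Approximation error analysis

We first reduce the $L^1$ approximation error to the decay of $N_g$.

**Lemma 3.** *Let $\nu$ be log-concave with bounded support, and let $f$ take values in $[0,1]$. For every $s>0$,*

$$\min_{p\in\mathcal P_m}\int|f-p|\,d\nu\le2\sqrt s\,\mathrm{TV}_\nu(f)+\sup\Big\{\sqrt{N_g(s)}:\ |g|\le1,\ g\perp\mathcal P_m\Big\}.$$

### 3.1 Error analysis for strongly log-concave measures

**Theorem 1.** *Let $\mu$ be $\alpha$-strongly log-concave with $\alpha>0$.*

*(a) For every $m\ge0$ and every locally Lipschitz $f\in L^2(\mu)$,*

$$\min_{p\in\mathcal P_m}\int|f-p|^2d\mu\le\frac1{\alpha(m+1)}\int|\nabla f|^2d\mu.$$

*(b) Let $f$ take values in $[0,1]$ with $\mathrm{TV}_\mu(f)\le S$, where $S>0$, and let $0<\epsilon<1$. If $m\ge2\big(1+16S^2/(\alpha\epsilon^2)\big)\log(2/\epsilon)$, then some $p\in\mathcal P_m$ satisfies $\int|f-p|\,d\mu\le\epsilon$.*

*Proof.* By scaling we may take $\alpha=1$. Assume first that $\mu$ has bounded support, and use the notation of Section 2.2 with $\nu=\mu$.

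Let $g\ne0$ be bounded with $g\perp\mathcal P_m$. By (4), $J_g\ge D_g/(1+s)$. Lemma 1 then shows that $(1+s)R_g(s)$ is nonincreasing. By Lemma 2 its limit is at least $m+1$, so $R_g(s)\ge(m+1)/(1+s)$ for every $s>0$. Integrating, we get

$$N_g(s)\le(1+s)^{-(m+1)}\int g^2d\mu. \tag{8}$$

For (a), let $g$ be $f$ minus its orthogonal projection onto $\mathcal P_m$, and put $\mathcal E=\int|\nabla f|^2d\mu$. Applying (1) to the posteriors gives $\mathbb E\operatorname{Var}(f(X)\mid X_s)\le s\mathcal E$. Hence $\langle f_s,g_s\rangle_s\to\int fg\,d\mu$ as $s\to0$, and $D_f(s)\le\mathcal E$ by (4). By (8), $\langle f_s,g_s\rangle_s\to0$ as $s\to\infty$.

Lemma 1 and (4) give $((1+s)D_f)'\le-(1+s)\|L_sf_s\|_s^2$, and so

$$\int_0^\infty(1+s)\|L_sf_s\|_s^2\,ds\le\mathcal E.$$

By the Cauchy–Schwarz inequality and (8),

$$\int g^2d\mu=\int fg\,d\mu=-\int_0^\infty\langle L_sf_s,g_s\rangle_s\,ds\le\Big(\mathcal E\int_0^\infty\frac{N_g(s)}{1+s}\,ds\Big)^{1/2}\le\Big(\frac{\mathcal E}{m+1}\int g^2d\mu\Big)^{1/2}.$$

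This proves (a).

For (b), Lemma 3 and (8) bound the error by $2S\sqrt s+(1+s)^{-(m+1)/2}$. Take $s=(\epsilon/4S)^2$. Since $1/\log(1+s)\le1+1/s$, both terms are at most $\epsilon/2$.

If the support is unbounded, we apply these estimates to $\mu$ conditioned on the ball of radius $j$, and multiply by the measure of the ball. This gives $p_j\in\mathcal P_m$ that satisfy the claimed bounds with the error integrated over that ball. The $p_j$ are bounded in the finite-dimensional space $\mathcal P_m$. A convergent subsequence and Fatou's lemma finish the proof. $\square$

For $m=0$, part (a) is the Poincaré inequality in (1). For every $m$, equality holds for the Gaussian measure and a Hermite polynomial of degree $m+1$. The Gaussian is therefore the hardest strongly log-concave measure for $L^2$ approximation at every degree. No smoothness of the density is required.

### 3.2 Error analysis under a posterior covariance bound

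Without strong log-concavity, $\nabla^2V_s$ may be close to singular. By (4), this happens only where the posterior covariance is large. We make the following assumption on the probability of that event.

**Assumption 1.** *The measure $\nu$ is log-concave with bounded support, and $\lambda,s_0\ge1$ are such that*

$$P\big(\|A_s(X_s)\|>s_0\big)\le e^{-2\lambda s}\qquad\text{for all }s\ge s_0.$$

**Theorem 2.** *Suppose that Assumption 1 holds and $m\ge4\lambda s_0$. For every $f$ with values in $[0,1]$ and every $0<s\le1$,*

$$\min_{p\in\mathcal P_m}\int|f-p|\,d\nu\le2\sqrt s\,\mathrm{TV}_\nu(f)+e^{-\lambda s/2}.$$

*Proof.* Let $|g|\le1$ and $g\perp\mathcal P_m$. By Lemma 3, it suffices to rule out that $N_g(s_*)>e^{-\lambda s_*}$ for some $s_*\le1$. Suppose this holds. Since $R_g$ is nonincreasing and $N_g\le1$,

$$s_*R_g(s_*)\le\int_0^{s_*}R_g\,ds\le-\log N_g(s_*)<\lambda s_*.$$

Thus $R_g(s)\le\lambda$ and $N_g(s)\ge e^{-\lambda s}$ for all $s\ge s_*$.

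For $s\ge s_0$, put $q=1/s-s_0/s^2\in[0,1/s]$. By (4), $\nabla^2V_s\succeq qI$ wherever $\|A_s\|\le s_0$. Everywhere we have $\nabla^2V_s\succeq0$ and $|\nabla g_s|^2\le1/s$. Hence $J_g\ge q(D_g-e^{-2\lambda s}/s)$, and Lemma 1 gives

$$R_g'\le-qR_g+e^{-\lambda s}/s^2.$$

The function $h(s)=se^{s_0/s}$ satisfies $h'=qh$ and $s\le h\le es$ on $[s_0,\infty)$. Therefore $(hR_g)'\le e^{1-\lambda s}$, and

$$sR_g(s)\le h(s_0)R_g(s_0)+1\le e\lambda s_0+1\le4\lambda s_0\le m\qquad(s\ge s_0).$$

This contradicts Lemma 2. $\square$

A small error requires a large $\lambda$. Inequality (6) only gives a tail $e^{-c_0s}$, and the exponential distribution shows that such a constant cannot be made arbitrarily large. The next section obtains any prescribed $\lambda$ by removing outliers.

## 4 Error analysis for isotropic log-concave measures

Let $\mu$ be isotropic and log-concave, and fix $S\ge1$ and $0<\epsilon\le1/10$. We set

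$$\lambda=\frac{32S^2}{\epsilon^2}\log\frac2\epsilon,\qquad K=\frac{10\lambda}{c_0},\qquad \ell=\log\frac{ed}\epsilon,$$

and let $k$ be the smallest even integer with $k\ge(64K)^2$. With sufficiently large absolute constants $C_1,C_2$, we further set

$$\eta=(2k)^{-k},\qquad B=k!\,(2\psi)^{k+1},\qquad r=C_1B\sqrt k\,\ell^{3/2},\qquad s_0=C_2\,2^kr^2/\eta^2.$$

For a log-concave $\pi$, let $\kappa_j^\pi$ be its $j$th cumulant tensor, that is, the $j$th derivative at $0$ of $\Lambda^\pi(\xi)=\log\int e^{\xi\cdot x}d\pi$. For $j\ge3$, let $M_j^\pi(x)$ be the tensor $\kappa_j^\pi(x,\cdot)$ arranged as a $d\times d^{j-2}$ matrix. It is linear in $x$. We measure outliers by the seminorm

$$\|x\|_*=\max_{3\le j\le k}\|M_j^\mu(x)\|.$$

Note that $|\kappa_j^\mu(u^{\otimes j})|\le\|u\|_*$ for unit vectors $u$ and $3\le j\le k$.

**Definition 2.** A set $G$ is *admissible* if it is bounded and convex, $\mu(G)\ge1-\epsilon$, and $\|x\|_*\le r$ on $G$. A log-concave measure $\pi$ is *regular* if $\|\operatorname{Cov}\pi\|\le2$ and

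$$|\kappa_j^\pi(u^{\otimes j})-\kappa_j^\mu(u^{\otimes j})|\le\eta\qquad\text{for all }|u|=1,\ 3\le j\le k.$$

**Lemma 4.** *Let $\pi$ be log-concave with $\|\operatorname{Cov}\pi\|\le2$. Then $|\kappa_j^\pi(v,\cdot)|\le B|v|$ for $2\le j\le k+1$. For $3\le j\le k+1$,*

$$\Big\|\sum_iM_j^\pi(e_i)M_j^\pi(e_i)^T\Big\|\le B^2,\qquad\Big\|\sum_iM_j^\pi(e_i)^TM_j^\pi(e_i)\Big\|\le B^2.$$

*In particular, $\|x\|_*\le B|x|$.*

**Lemma 5.** *(a) We have $\mu\{\|x\|_*>r/2\}\le\epsilon/2$.*

*(b) For each $t\le1/s_0$, the measure $\mu_t$ is regular with probability at least $0.95$.*

*(c) If $\mu(T)\ge1/2$ and $a\ge\ell^2/c_0$, then $\mu\{\operatorname{dist}(x,T)\ge a\}\le6e^{-c_0a}$.*

These two lemmas use known techniques. Lemma 4 iterates the Poincaré inequality, in the spirit of [20]. Lemma 5(a) follows the martingale method of [21], and Lemma 5(c) is a known estimate [18, 22] whose short proof we include. To our recollection, Appell polynomials and the Itô equation for higher cumulants also appear in recent work on the KLS conjecture, and we claim no novelty for them. The main step is the next lemma.

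**Lemma 6.** *Let $G$ be admissible, and let $\pi$ be regular with $\pi(G)\ge1/2$. For every $|\xi|\le K$, the measure $\pi_\xi\propto\mathbf 1_G(x)e^{\xi\cdot x}\pi(dx)$ satisfies $\|\operatorname{Cov}\pi_\xi\|\le s_0$.*

With these lemmas, we can verify Assumption 1 and apply Theorem 2.

**Theorem 3.** *Admissible sets exist. Let $G$ be admissible and $m=\lceil4\lambda s_0\rceil$. For every $f$ with values in $[0,1]$ and $\mathrm{TV}_\mu(f)\le S$, there is $p\in\mathcal P_m$ with*

$$\int_G|f-p|\,d\mu\le\epsilon.$$

*Moreover, $m\le(\lambda\psi)^{C\lambda^2}\log^3d$. With $\psi=C\sqrt{\log d}$, this gives $m\le(\lambda\log d)^{C\lambda^2}$.*

*Proof.* By Lemma 5(a) and Markov's inequality, the set $\{\|x\|_*\le r/2,\ |x|^2\le2d/\epsilon\}$ is admissible.

Let $G$ be any admissible set and $\nu=\mu(\cdot\mid G)$. Fix $s\ge s_0$. Let $U$ be the set of $y$ such that $\mu_{s,y}$ is regular and $\mu_{s,y}(G)\ge1/2$.

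First take $X\sim\mu$. Since $\mathbb E\,\mu_{s,X_s}(G^c)\le0.1$, Markov's inequality and Lemma 5(b) give $P(X_s\in U)\ge3/4$. Hence the set

$$T=\{x:\ P(x+\sqrt sZ\in U)\ge1/2\}$$

has $\mu(T)\ge1/2$. By Lemma 5(c), except with probability $6e^{-c_0Ks/2}$, there is $x'\in T$ with $|X-x'|<Ks/2$. Given $X$ and such an $x'$, inequality (2) shows that $\operatorname{dist}(x'+\sqrt sZ,U)<Ks/2$ except with probability $2e^{-K^2s/16}$. Thus

$$P\big(\operatorname{dist}(X_s,U)\ge Ks\big)\le8e^{-5\lambda s}.$$

Since $\nu\le\mu/0.9$, the same probability for $X\sim\nu$ is at most $9e^{-5\lambda s}\le e^{-2\lambda s}$.

If $\operatorname{dist}(y,U)<Ks$, write $y=y_0+s\xi$ with $y_0\in U$ and $|\xi|\le K$. Then

$$\nu_{s,y}(dx)\propto\mathbf 1_G(x)\,e^{\xi\cdot x}\,\mu_{s,y_0}(dx),$$

so its covariance has norm at most $s_0$ by Lemma 6. Therefore $\nu$ satisfies Assumption 1.

Apply Theorem 2 with $s=(\epsilon/4S)^2$ and multiply by $\mu(G)$. The error is at most $2S\sqrt s+e^{-\lambda s/2}=\epsilon$. Finally, $s_0\le(k\psi)^{Ck}\ell^3$, $k\le C\lambda^2$ and $\ell\le C\lambda\log d$, which gives the bound on $m$. $\square$

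**Remark.** The same degree suffices for every log-concave measure with covariance $\Sigma\preceq I$, because the affine change to isotropic coordinates does not increase the total variation.

Unlike in Theorem 1, the degree here has to grow with $d$, whichever outliers are removed.

**Theorem 4.** *Let $X$ have independent standard exponential coordinates, so that its law is a translate of an isotropic log-concave measure. Consider the $1$-Lipschitz function $f(x)=\min\{1,(\max_ix_i-\log d)_+\}$. For all large $d$, every polynomial $p$ of degree at most $m=\lfloor\log d/(5\log\log d)\rfloor$ satisfies*

$$P\big(|f(X)-p(X)|\ge1/3\big)>10^{-3}.$$

*Proof.* Suppose not. Then $|p(X)|\le2$ with probability at least $1/2$. The Carbery–Wright inequality [23] states that $P(|p(X)|\le a\|p\|_{L^2})\le Cma^{1/m}$ for log-concave $X$. Hence $\|p\|_{L^2}\le2(Cm)^m$.

Let $h=1+\log d$ and $X'=X+he_I$, where $I$ is a uniform random coordinate. Then $f(X')=1$, while $f(X)=0$ with probability $(1-1/d)^d\ge1/4$. The density of $X'$ relative to $X$ is $e\cdot\#\{i:x_i\ge h\}$, and its second moment is at most $4$. By Cauchy–Schwarz,

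$$P\big(|p(X')-p(X)|\ge1/3\big)\ge\tfrac14-10^{-3}-2\cdot10^{-3/2}>\tfrac18. \tag{9}$$

For each $i$, write $p=\sum_{j\le m}p_{i,j}\,\mathcal L_j(x_i)$, where $\mathcal L_j$ are the orthonormal Laguerre polynomials and $p_{i,j}$ does not depend on $x_i$. Each product basis function of degree at most $m$ involves at most $m$ coordinates, so

$$\sum_i\sum_{j\ge1}\|p_{i,j}\|_{L^2}^2\le m\|p\|_{L^2}^2.$$

We also have $|\mathcal L_j(x)|\le(1+x)^j$ for $x\ge0$, and a standard exponential variable has $L^{2m}$ norm at most $2m$. Cauchy–Schwarz over $j$ now gives

$$\mathbb E|p(X')-p(X)|^2\le\frac{m\|p\|_{L^2}^2}{d}\cdot4m(1+h+2m)^{2m}\le\frac{(C\log d)^{4m}}d\le d^{-1/5+o(1)}.$$

This contradicts (9). $\square$

## 5 Generalization error of polynomial regression

Let $(X,Y)$ have any distribution with $X\sim\mu$ and $Y\in\{0,1\}$. We compare a learner with

$$\mathrm{opt}_S=\inf\big\{\mathbb E|f(X)-Y|:\ f:\mathbb R^d\to[0,1],\ \mathrm{TV}_\mu(f)\le S\big\}.$$

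This is at most the error of the best classifier of surface area $S$. We use the algorithm of [1], restricted to a set $G$.

**Algorithm 1.** The inputs are a degree $m$, a set $G$ and independent examples $(x_i,y_i)_{i=1}^n$.

1. Find $\hat p\in\mathcal P_m$ minimizing $\sum_{i:x_i\in G}|p(x_i)-y_i|$ by linear programming.
2. Return $\hat h=\mathbf 1\{\hat p\ge\theta\}$, where $\theta\in[0,1]$ minimizes the training error.

**Theorem 5.** *Let $S>0$ and $0<\epsilon\le1/10$. In each case below, there is a learner that does not know $\mu$, uses $d^{O(m)}$ examples and time, and returns $\hat h$ with expected classification error at most $\mathrm{opt}_S+4\epsilon$.*

*(a) The measure $\mu$ is $\alpha$-strongly log-concave for a given $\alpha>0$, and $m=O\big((1+S^2/(\alpha\epsilon^2))\log(1/\epsilon)\big)$.*

*(b) The measure $\mu$ is isotropic and log-concave, $S\ge1$, and $m=(\lambda\log d)^{O(\lambda^2)}$ with $\lambda$ as in Section 4.*

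*Proof.* Suppose that $G$ is independent of the examples and $\mu(G^c)\le\epsilon$. Suppose also that every $f$ in the definition of $\mathrm{opt}_S$ has some $p\in\mathcal P_m$ with $\int_G|f-p|\,d\mu\le\epsilon$.

A uniform random threshold misclassifies $(x_i,y_i)$ with probability at most $\min\{1,|\hat p(x_i)-y_i|\}$. Comparing $\hat p$ with $p$ shows that the expected training error is at most $\mathrm{opt}_S+2\epsilon$. Polynomial threshold functions have VC dimension at most $Q=\binom{d+m}m$. So the expected gap between true and training error is at most $C\sqrt{Q/n}$, which is at most $\epsilon$ for $n=CQ/\epsilon^2$.

For (a), take $G=\mathbb R^d$ and use Theorem 1(b).

For (b), put $b=\sqrt{2d/\epsilon}$. The coordinate moments of $\mu$ of order at most $2k$ are bounded by $(Ck)^{2k}$. Each cumulant of order at most $k$ is a polynomial in the moments whose coefficients have total size $k^{O(k)}$. By Chebyshev's inequality, $(kd/\epsilon)^{O(k)}$ further examples therefore give tensors with $|\hat\kappa_j-\kappa_j^\mu|\le1/b$ for all $j\le k$, with probability at least $1-\epsilon$.

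Let $\|\cdot\|_{\hat*}$ be the seminorm defined by these tensors, and take

$$G=\{x:\ |x|\le b,\ \|x\|_{\hat*}\le3r/4\}.$$

On the ball of radius $b$, the two seminorms differ by at most $1\le r/4$. Thus $G$ is admissible by Lemma 5(a) and Markov's inequality, and Theorem 3 applies. A failed estimate adds at most $\epsilon$ to the expected error. Membership in $G$ is tested by computing matrix norms, and all costs are $d^{O(m)}$. $\square$

For Gaussian inputs, intersections of $q$ halfspaces can be learned with an exponent that is logarithmic in $q$ [2]. We obtain the same for all well-conditioned log-concave inputs. The earlier exponents that we know for such inputs are at least polynomial in $q$.

**Corollary 1.** *Let $\mu$ have density $e^{-V}$ with $\alpha I\preceq\nabla^2V\preceq\beta I$. Intersections of $q$ halfspaces are agnostically learnable under $\mu$ to excess error $\epsilon$ in time*

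$$d^{\,O\left((\beta/\alpha)\,\epsilon^{-2}\log(2q)\log(2/\epsilon)\right)}.$$

*Proof.* Write the set as $\{F\le0\}$, where $F(x)=\max_{j\le q}(u_j\cdot x-b_j)$ and $|u_j|=1$. The functions $\phi=\min\{1,F_+/\delta\}$ converge to the indicator of its complement as $\delta\to0$, and $|\nabla\phi|=\nabla\phi\cdot\nabla F$ almost everywhere. Since $F$ is convex, $\int\nabla F\cdot\nabla(\phi e^{-V})\,dx\le0$. Hence

$$\int|\nabla\phi|\,d\mu\le\int\phi\,\nabla F\cdot\nabla V\,d\mu\le\mathbb E\max_j|u_j\cdot\nabla V(X)|.$$

The inequality $V(x-\xi)\le V(x)-\xi\cdot\nabla V(x)+\beta|\xi|^2/2$ gives $\mathbb Ee^{\xi\cdot\nabla V(X)}\le e^{\beta|\xi|^2/2}$. So the expected maximum is at most $\sqrt{2\beta\log(2q)}$, and Theorem 5(a) applies with this $S$. $\square$

**Remark.** Theorem 1(a) also gives a bound for regression. Suppose that $Y$ is real, $f(x)=\mathbb E[Y\mid X=x]$ is locally Lipschitz, $|f|\le1$ and $\operatorname{Var}(Y\mid X)\le1$. By [24, Theorem 11.3], least squares over a $Q$-dimensional space, clipped to $[-1,1]$, has expected squared error at most $CQ\log(en)/n$ plus eight times the squared approximation error. For $\mathcal P_m$ and $\alpha$-strongly log-concave $\mu$, we get

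$$\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\le\frac{8\int|\nabla f|^2d\mu}{\alpha(m+1)}+C\binom{d+m}m\frac{\log(en)}n.$$

In particular, the Gaussian approximation rate, on which the minimax results of [7] depend, holds for all strongly log-concave measures.

## 6 Conclusion and future works

We have shown that a bound on the average gradient implies low-degree approximation under log-concave inputs, with no product structure and no assumption of low intrinsic dimension. For strongly log-concave measures, the $L^2$ estimate is exactly the Gaussian one. For isotropic log-concave measures and small fixed error, the worst-case degree lies between order $\log d/\log\log d$ and a power of $\log d$.

The general result has limitations. Theorem 3 controls the $L^1$ error on a set of probability $1-\epsilon$, which is enough for learning, but it gives no bound on the polynomial outside that set. Its degree is also exponential in a power of $S/\epsilon$.

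It would be interesting to know whether the dependence on $S/\epsilon$ can be made polynomial. Theorem 4 only restricts polynomial features, so it also remains open whether another method runs in time polynomial in $d$ for all isotropic log-concave inputs.

## Appendix A. Proofs of Lemmas 1 to 3

*Proof of Lemma 1.* Since the support is bounded, all spatial derivatives of $f_s$ and $g_s$ are bounded, locally uniformly in $s$. Also, $\nabla V_s$ grows at most linearly and has bounded derivatives, and $\rho_s$ has Gaussian decay. This justifies the differentiations and integrations by parts below.

Both $\rho_s$ and $g_s\rho_s$ solve $\partial_sw=\frac12\Delta w$. Hence $\partial_sg_s=\mathcal Ag_s$, where $\mathcal A=\frac12\Delta-\nabla V_s\cdot\nabla=L_s-\frac12\Delta$. Since $\int(L_sw)\rho_s=0$,

$$\frac d{ds}\int w\rho_s=\int\Big(\partial_sw+\frac12\Delta w\Big)\rho_s=\int\big((\partial_s-\mathcal A)w\big)\rho_s.$$

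Direct computation gives

$$(\partial_s-\mathcal A)(f_sg_s)=-\nabla f_s\cdot\nabla g_s,$$

$$(\partial_s-\mathcal A)|\nabla g_s|^2=-|\nabla^2g_s|^2-2\nabla^2V_s(\nabla g_s,\nabla g_s).$$

The first identity gives the derivative of $\langle f_s,g_s\rangle_s$, and in particular $N_g'=-D_g$. The second gives $D_g'$ when combined with the integrated Bochner formula $\|L_sg_s\|_s^2=\int|\nabla^2g_s|^2\rho_s+J_g$. Finally, $D_g^2=\langle g_s,L_sg_s\rangle_s^2\le N_g\|L_sg_s\|_s^2$, so

$$R_g'=\frac{D_g'}{N_g}+\frac{D_g^2}{N_g^2}\le-\frac{J_g}{N_g}.\qquad\square$$

*Proof of Lemma 2.* Let the support lie in $\{|x|\le b\}$. Put $\omega=s^{-1/2}\le1$ and $z=\omega y$. Then

$$g_s(y)=\frac{\int g(x)\,e^{\omega z\cdot x-\omega^2|x|^2/2}\,d\nu}{\int e^{\omega z\cdot x-\omega^2|x|^2/2}\,d\nu}.$$

For fixed $z$, the coefficient of $\omega^j$ in the exponential is a polynomial in $x$ of degree at most $j$. So the numerator is an entire function of $\omega$ with a zero of order at least $m+1$ at the origin. By the Schwarz lemma on the unit disc, its modulus is at most $\|g\|_\infty\omega^{m+1}e^{b|z|+b^2/2}$. The denominator is at least $e^{-b|z|-b^2/2}$.

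At $y=X_s$ we have $|z|\le|Z|+b$. Therefore $N_g(s)=O(s^{-(m+1)})$, with a constant depending on $d$, $b$ and $g$. Since $R_g=-(\log N_g)'$, this is impossible if $\limsup sR_g(s)<m+1$. $\square$

*Proof of Lemma 3.* By Definition 1, it suffices to treat locally Lipschitz $f$, with $\int|\nabla f|\,d\nu$ in place of $\mathrm{TV}_\nu(f)$. By duality, the left side is the supremum of $\int fg\,d\nu$ over $|g|\le1$ with $g\perp\mathcal P_m$. For such $g$,

$$\int fg\,d\nu=\mathbb E\big[(f(X)-f_s(X_s))\,g(X)\big]+\langle f_s,g_s\rangle_s.$$

Applying (1) to each posterior bounds the first term by $2\sqrt s\int|\nabla f|\,d\nu$. The second term is at most $\sqrt{N_g(s)}$. $\square$

## Appendix B. Proof of Lemma 4

*Proof.* Cumulants of order at least two are invariant under translation, so we may assume that $\pi$ is centered. We drop the superscript $\pi$. By (3), its Poincaré constant is at most $\sigma^2$ with $\sigma=2\psi$.

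For a symmetric tensor $T$ of order $n$, define the Appell polynomial

$$P_T(x)=\big\langle T,\nabla_\xi^n\,e^{\xi\cdot x-\Lambda(\xi)}\big\rangle\big|_{\xi=0}.$$

For $n\ge1$ it has mean zero, and $\partial_iP_T=nP_{T(e_i,\cdot)}$. Induction with the Poincaré inequality gives

$$\|P_T\|_{L^2(\pi)}\le n!\,\sigma^n|T|.$$

For a polynomial $h$, the integral $\int P_Th\,d\pi$ is the pairing of $T$ with the $n$th derivative at $0$ of $\xi\mapsto\int h\,e^{\xi\cdot x-\Lambda(\xi)}d\pi$. For $h=v\cdot x$, this function is $v\cdot\nabla\Lambda$, and $\operatorname{Var}_\pi h\le\sigma^2|v|^2$. Hence

$$|\kappa_{n+1}(T,v)|\le n!\,\sigma^{n+1}|T||v|. \tag{10}$$

Next take $h=x^THx$ with $H$ symmetric. The function is now $\langle H,\nabla^2\Lambda\rangle+\nabla\Lambda^TH\nabla\Lambda$, and $\operatorname{Var}_\pi h\le4\sigma^4|H|^2$. Let $\Gamma_i$ be $\kappa_{i+1}$ arranged as a $d^i\times d$ matrix, so that $\|\Gamma_i\|\le i!\,\sigma^{i+1}$ by (10). Since $\nabla\Lambda(0)=0$, the Leibniz rule gives

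$$\kappa_{n+2}(T,H)=\int P_Th\,d\pi-\sum_{i=1}^{n-1}\binom ni\big\langle T,\Gamma_iH\Gamma_{n-i}^T\big\rangle.$$

The integral is at most $2\,n!\,\sigma^{n+2}|T||H|$ in absolute value, and each term of the sum is at most $n!\,\sigma^{n+2}|T||H|$. Thus

$$|\kappa_{n+2}(T,H)|\le(n+1)!\,\sigma^{n+2}|T||H|. \tag{11}$$

Symmetrization does not increase norms, so (10) and (11) hold for arbitrary $T$ and $H$. The two matrix norms in the lemma equal $\sup_{|v|=1}|\kappa_j(v,\cdot)|^2$ and $\sup_{|T|=1}|\kappa_j(T,\cdot,\cdot)|^2$, where $T$ has order $j-2$. Both are at most $((j-1)!\,\sigma^j)^2\le B^2$. $\square$

## Appendix C. Proof of Lemma 5

*Proof.* (a) Put $t_1=c_0/\ell^2$. By (6), $P(\tau\le t_1)\le e^{-\ell^2}\le\epsilon/4$. Realize $X\sim\mu$ as $\int_0^\infty\Sigma_t\,dW_t$. On the event $\{\tau>t_1\}$, the matrix $M_j^\mu(X)$ equals

$$F=\sum_i\int_0^\infty\mathbf 1\{t\le\tau\text{ or }t>t_1\}\,M_j^\mu(\Sigma_te_i)\,dW_t^i.$$

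The sums in Lemma 4 do not depend on the orthonormal basis. Diagonalizing $\Sigma_t$ therefore shows that both variance terms in (7) are at most $B^2\|\Sigma_t\|^2$. We may take $v=B^2(4t_1+1/t_1)\le2B^2\ell^2/c_0$, and so

$$P(\|F\|\ge r/2)\le2d^k\exp(-c_0C_1^2k\ell/16).$$

For large $C_1$, the sum of these probabilities over $3\le j\le k$ is at most $\epsilon/4$.

(b) Write $\Lambda_t$ and $\kappa_j^t$ for $\Lambda^{\mu_t}$ and $\kappa_j^{\mu_t}$. By (5) and Itô's formula,

$$d\Lambda_t(\xi)=\big(\nabla\Lambda_t(\xi)-\nabla\Lambda_t(0)\big)\cdot dW_t-\tfrac12\big|\nabla\Lambda_t(\xi)-\nabla\Lambda_t(0)\big|^2dt.$$

This is an identity of formal power series in $\xi$, in which each coefficient is a polynomial in finitely many moments. Comparing coefficients gives

$$d\kappa_j^t(u^{\otimes j})=\kappa_{j+1}^t(dW_t,u^{\otimes j})-\frac12\sum_{i=1}^{j-1}\binom ji\,\kappa_{i+1}^t(u^{\otimes i},\cdot)\cdot\kappa_{j-i+1}^t(u^{\otimes(j-i)},\cdot)\,dt.$$

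Let $3\le j\le k$ and $t\le1/s_0$. Before time $\tau$, Lemma 4 applies to $\mu_t$. The drift accumulated up to $t\wedge\tau$ is thus at most $2^kB^2t\le\eta/2$, uniformly over unit vectors $u$.

The martingale part is $u^TF\,u^{\otimes(j-1)}$, where

$$F=\int_0^{t\wedge\tau}M_{j+1}^{\mu_{t'}}(dW_{t'})$$

does not depend on $u$. By (7), $P(\|F\|\ge\eta/2)\le2d^ke^{-\eta^2s_0/(8B^2)}$. Hence $\mu_t$ fails to be regular with probability at most

$$e^{-c_0s_0}+2kd^ke^{-\eta^2s_0/(8B^2)}\le0.05,$$

provided that $C_2$ is large.

(c) Put $t=1/a$. By (5), the quadratic variation of the martingale $\mu_t(T)$ grows at rate at most $\|\Sigma_t\|/4\le1/2$ before $\tau$. Thus $P(\mu_{t\wedge\tau}(T)\le1/4)\le e^{-a/16}$. By (6), $P(\tau\le t)\le e^{-c_0a}$. Outside these two events, (2) gives $\mu_t\{\operatorname{dist}(x,T)\ge a\}\le4e^{-a/4}$. Since $\mu=\mathbb E\mu_t$, the claim follows. $\square$

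## Appendix D. Proof of Lemma 6

*Proof.* Let $X\sim\pi$ and $a=\mathbb EX$. We first show that

$$\log\mathbb E\,e^{4K\,u\cdot(X-a)}\le k\qquad\text{whenever }|u|=1\text{ and }\|u\|_*\le\eta. \tag{12}$$

The variable $\zeta=u\cdot(X-a)$ is centered and log-concave, with variance at most $2$. By regularity, its cumulants of orders $3,\dots,k$ are at most $2\eta$ in absolute value.

Expand $\mathbb E\zeta^k$ as a sum of products of cumulants over the partitions of $\{1,\dots,k\}$. Partitions with a singleton contribute nothing. Pairings contribute at most $(2k)^{k/2}$. The remaining partitions contribute at most $k^k\cdot2^{k/2}\cdot2\eta\le1$. Hence $\mathbb E\zeta^k\le(4k)^{k/2}$, and

$$P(\zeta\ge x_0)\le e^{-k}\qquad\text{for }x_0=2e\sqrt k.$$

The function $x\mapsto\log P(\zeta\ge x)$ is concave, and it is at least $-1$ at $x=0$ by Grünbaum's inequality. Therefore, for $x\ge x_0$,

$$P(\zeta\ge x)\le e^{-(k-1)x/x_0}\le e^{-\sqrt k\,x/8}\le e^{-8Kx}.$$

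Since $4K\le\sqrt k/16$, we get $\mathbb Ee^{4K\zeta}\le e^{4Kx_0}+1\le e^k$. This proves (12).

We next bound the mean of $\pi_\xi$ for $|\xi|\le2K$. Put

$$\Phi(\xi)=\log\int_Ge^{\xi\cdot(x-a)}d\pi,\qquad z(\xi)=\nabla\Phi(\xi).$$

The mean of $\pi_\xi$ is $a+z(\xi)$. Since $\pi_\xi$ is supported on $G$, we have $\|a+z(\xi)\|_*\le r$. Cauchy–Schwarz and $\pi(G)\ge1/2$ give $|z(0)|\le2$. By Lemma 4,

$$\|z(\xi)\|_*\le\|z(\xi)-z(0)\|_*+\|z(0)\|_*\le2r+2B\le4r.$$

By convexity, $\Phi(\xi)\ge\Phi(0)+\xi\cdot z(0)\ge-5K$. The relative entropy therefore satisfies

$$\mathrm{KL}(\pi_\xi\,\|\,\pi)=\xi\cdot z(\xi)-\Phi(\xi)\le2K|z(\xi)|+5K.$$

Put $b=4r/\eta$, and suppose that $|z(\xi)|>b$. Then $u=z(\xi)/|z(\xi)|$ has $\|u\|_*\le\eta$. The variational formula for relative entropy and (12) give

$$4K|z(\xi)|=\int4K\,u\cdot(x-a)\,d\pi_\xi\le\mathrm{KL}(\pi_\xi\,\|\,\pi)+k\le2K|z(\xi)|+5K+k.$$

Thus $|z(\xi)|\le k<b$, a contradiction. So $\Phi$ is $b$-Lipschitz on the ball of radius $2K$.

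Finally, let $|\xi|\le K$ and $|v|=1$. Then

$$\int e^{\pm v\cdot(x-a)/b}\,d\pi_\xi=e^{\Phi(\xi\pm v/b)-\Phi(\xi)}\le e.$$

Since $w^2\le e^w+e^{-w}$ for real $w$, the variance of $v\cdot x$ under $\pi_\xi$ is at most $2eb^2\le s_0$. $\square$

## References

1. A. T. Kalai, A. R. Klivans, Y. Mansour and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.
2. A. R. Klivans, R. O'Donnell and R. A. Servedio. Learning geometric concepts via Gaussian surface area. In *FOCS*, 2008.
3. L. Pesenti, L. Slot and M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv preprint, 2026.
4. J. Lange, C. Marcussen and A. Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.
5. D. Kane, A. Klivans and R. Meka. Learning halfspaces under log-concave densities: Polynomial approximations and moment matching. In *COLT*, 2013.
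6. G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. In *COLT*, 2024.
7. P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv preprint, 2025.
8. P. Bizeul and B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv preprint, 2025.
9. E. Milman. Spectral estimates, contractions and hypercontractivity. *Journal of Spectral Theory*, 8(2), 2018.
10. B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Annales de la Faculté des Sciences de Toulouse*, 32(5), 2023.
11. B. Klartag and J. Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. *Geometric and Functional Analysis*, 32, 2022.
12. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.
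13. D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 1996.
14. M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
15. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
16. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.
17. Y. T. Lee and S. Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture: An improved lower bound for expansion. In *FOCS*, 2017.
18. B. Klartag and J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. *Bulletin of the American Mathematical Society*, 62, 2025.
19. J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.
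20. R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*, 162, 2015.
21. R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, Springer, 2014.
22. P. Bizeul. On the log-Sobolev constant of log-concave measures. arXiv preprint, 2023.
23. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.
24. L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
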